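# The Reach of Measurable Bridges between Compact Bilevel Programs and Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which classes of optimistic bilevel programs, with continuous data and compact constraint sets, can be solved through the equilibria of a Generalized Nash Equilibrium Problem (GNEP). The games may have countably many players. We require only Borel dependence on the program and a σ-compactness condition met by all finite-dimensional games with continuous data.

By iterating the ε-relaxation of lower level optimality, we attach to each program a countable ordinal, its rank. A class of solvable programs is covered by a game whose equilibria always give global solutions if and only if its ranks have a countable upper bound. In that case a nonconstructive two-player variant of the game of Lampariello and Sagratella suffices.

We then construct a one-parameter family of solvable programs with linear objectives, bounds, one jointly convex $C^\infty$ constraint and two variables per level. For this family, no such game can always have an equilibrium and return only local solutions. Slater's condition fails in the example, as it must, and neither dimension can be lowered. In a convex market with two firms, the obstruction is absent with one shared resource and can occur with two.

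## 1 Introduction

Our goal is to find out how far the bridge of Lampariello and Sagratella [13] between optimistic bilevel programs and Nash games can be extended. We leave the design of the game free, and ask which programs any game can capture.

We deal with the Standard optimistic Bilevel Problem (SBP)

$$
\underset{x,y}{\text{minimize}}\ \ F(x,y)\qquad\text{s.t.}\quad x\in X,\quad y\in S(x),\tag{1}
$$

where $X\subseteq\mathbb R^{n_1}$, $U\subseteq\mathbb R^{n_2}$, and $S(x)$ is the solution set of the lower level problem

$$
\underset{w}{\text{minimize}}\ \ f(x,w)\qquad\text{s.t.}\quad w\in U,\quad g(x,w)\le0.\tag{2}
$$

The follower may have several solutions, among which the leader chooses. In a GNEP, by contrast, all agents act simultaneously [8]. The game proposed in [13] is

$$
\begin{array}{llcll}
\underset{x,y}{\text{minimize}}&F(x,y)&\qquad&\underset{w}{\text{minimize}}&f(x,w)\\
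\text{s.t.}&(x,y)\in X\times U&&\text{s.t.}&w\in U\\
&g(x,y)\le0,\ \ f(x,y)\le f(x,w)&&&g(x,w)\le0.
\end{array}\tag{3}
$$

Its equilibria always give feasible points of (1). They give global solutions if they pass an additional test [13, Theorem 3.1], and in particular if the follower's feasible set is fixed [13, Corollary 3.6]. If $S$ is fixed, the two models are equivalent [13, Theorem 3.8]. In general, an equilibrium need not give a solution, and a solution need not come from an equilibrium. It is natural to ask whether a better game would remove both defects.

The known results leave this question open. The construction in (3) has been used to turn pessimistic problems into multi-follower games [14], and Aussel, Salas and Schmidt [1] compare multi-follower games with bilevel and trilevel programs. These models keep a leader above the game. Dempe and Dutta [7] show that one particular one-level model, the complementarity reformulation, may fail without Slater's condition. Hardness results [6, 10] give conditional evidence against reformulations computable in polynomial time.

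The closest work is that of Bolte, Le, Pauwels and Vaiter [6]. They show that unconstrained smooth bilevel programming is as hard as lower semicontinuous minimization. They also point out that the classical loss of Borel measurability under minimization (see [4, Chapter 7]) leads to bilevel problems equivalent to optimization over non-Borel sets. Here we show that measurability separates bilevel programs from games, that it does so for compact convex data, and exactly where the separation lies.

Our results concern continuous data, compact $X$ and $U$, and the *admissible* games of Section 2, on whose size and computability there is no restriction.

Theorem 3.4 shows that a game whose equilibria always give global solutions can have equilibria only on programs of rank at most some countable ordinal. Conversely, all solvable programs up to any given countable rank are captured by one variant of (3). This converse is an existence result: it shows that the obstruction is exact, and provides no algorithm. Proposition 3.6 places the classes with fixed feasible or solution set at rank at most one, while Example 3.7 realizes every countable successor ordinal. Theorem 3.9 is the local counterpart of Theorem 3.4. Theorem 3.10 and Corollary 3.11 give a smooth convex family for which no admissible game always finds local solutions, or even approximate optimal values. In Section 4 we return to the markets of [13] and locate the threshold between one and two shared resources.

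The tools from descriptive set theory are classical [11]. Our rank is modeled on the Cantor–Bendixson rank and on ranks of Baire class one functions [12]. Its first step is the familiar ε-regularization of the lower level [15, 16].

## 2 Preliminaries

A reformulation is a rule that applies to many problems, so we work with families. A *family* consists of a Polish (separable, completely metrizable) space $\Theta$, compact sets $X$ and $U$, and continuous functions

$$
F,f:\Theta\times X\times U\to\mathbb R,\qquad g:\Theta\times X\times U\to\mathbb R^m.
$$

Fixing $t\in\Theta$ gives a problem SBP($t$) of the form (1). We write $p=(x,y)$ and assume that

$$
T_t\triangleq\{p\in X\times U:\ g(t,p)\le0\}
$$

is nonempty. In the *universal family*, $t$ is the triple of data itself, and $\Theta$ is the closed subset of $C(X\times U)^{m+2}$ on which $T_t\neq\emptyset$.

Let $S_t(x)$ and $\varphi(t,x)$ be the lower level solution set and optimal value. On the closed set $\mathbf T\triangleq\{(t,p):p\in T_t\}$ we define the *gap*

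$$
\gamma(t,x,y)\triangleq f(t,x,y)-\varphi(t,x)\ge0.
$$

Since $U$ is compact, $\varphi$ is lower semicontinuous. Hence the sets $O_k\triangleq\{\gamma<1/k\}$ are open in $\mathbf T$, and $\mathbf W\triangleq\{\gamma=0\}=\bigcap_kO_k$ is Borel. The section $W_t$ of $\mathbf W$ is the nonempty feasible set of SBP($t$). We put $v(t)\triangleq\inf_{W_t}F(t,\cdot)$ and call SBP($t$) *solvable* if the infimum is attained.

Let $d(p,p')$ be one of the three functions $0$, $\|x-x'\|$, $\|p-p'\|$. For a given $t$, we say that $p$ is *$(d,r)$-optimal over* a set $M$ if

$$
F(t,p)\le F(t,p')\qquad\forall\,p'\in M\ \text{ with }\ d(p,p')<r.
$$

A point of $M$ with this property for some $r>0$ is, respectively, a *global*, *strong local* or *local* minimizer over $M$. For $M=W_t$ we recover the three solution concepts of [13].

**Games.** A game over $\Theta$ has finitely or countably many players. Player $\nu$ chooses $z^\nu$ in a Polish space and solves

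$$
\underset{z^\nu}{\text{minimize}}\ \ J_\nu(t,z^\nu,z^{-\nu})\qquad\text{s.t.}\quad z^\nu\in Z_\nu(t,z^{-\nu}).
$$

A map $\pi(t,z)\in\mathbb R^{n_1+n_2}$ reads a candidate solution off the strategies. The game is *admissible* if:

- **(A1)** $\pi$, the real-valued functions $J_\nu$ and the graphs of the mappings $Z_\nu$ are Borel;
- **(A2)** each set $\{z^\nu\in Z_\nu(t,z^{-\nu}):J_\nu(t,z^\nu,z^{-\nu})<c\}$, $c\in\mathbb R$, is σ-compact, that is, a countable union of compact sets.

Condition (A2) holds whenever the feasible sets are σ-compact and each cost is lower or upper semicontinuous in the player's own variable. It allows closed feasible sets in any $\mathbb R^n$, mixed strategies on compact sets, and Lipschitz decision rules from $X$ to $U$. Some condition of this kind is needed, since otherwise (1) itself would always count as a one-player game.

Any Borel test on $(t,z)$ can be built into an admissible game. It suffices to add a player whose feasible set is a point if the test is passed, and empty otherwise.

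An *outcome* at $t$ is a point $\pi(t,z)$ where $z$ is an equilibrium at $t$. The *outcome set* of the game consists of all pairs $(t,p)$ with $p$ an outcome at $t$. A *bridge* is an admissible game all of whose outcomes are global solutions. Its *span* is the set of $t$ at which it has an equilibrium. For instance, (3) is a bridge for every family in which $g$ does not depend on $x$.

**Analytic sets.** A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb I\triangleq(0,1)\setminus\mathbb Q$. Borel sets are analytic. Analytic sets are stable under countable unions and intersections, and under images and preimages by Borel maps.

For Polish $Y$, the compact subsets of $Y$ form a Polish space $\mathcal K(Y)$ under the Hausdorff metric, with $\emptyset$ isolated. Its Borel σ-algebra is generated by the sets $\{C:C\cap V\ne\emptyset\}$ with $V$ open. We use the following results from [11].

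- **(F1)** (Suslin; 14.2, 14.11.) An analytic set with analytic complement is Borel. Some analytic subset of $[0,1]$ is not Borel.
- **(F2)** (Arsenin–Kunugui; 18.18.) Let $Y,Y'$ be Polish. If a Borel subset of $Y\times Y'$ has a σ-compact section over every point of $Y$, then its projection on $Y$ is Borel.
- **(F3)** (Novikov; 28.5.) If analytic sets $A_1,A_2,\dots$ have empty intersection, then there are Borel sets $B_j\supseteq A_j$ with empty intersection.
- **(F4)** (Boundedness; 34.10, 35.23.) Let $D:\mathcal K(Y)\to\mathcal K(Y)$ be Borel and monotone, with $D(C)\subseteq C$. Let $D^\alpha$ be its transfinite iterates, with intersections taken at limit ordinals. If $\mathcal A\subseteq\mathcal K(Y)$ is analytic and each $C\in\mathcal A$ has an empty iterate, then there is one countable $\alpha$ such that $D^\alpha(C)=\emptyset$ for all $C\in\mathcal A$.

We also need a variant of the standard representation of analytic sets as projections.

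**Lemma 2.1.** *Let $A$ be an analytic subset of a Polish space $Y$. There is an upper semicontinuous function $\eta:Y\times[0,1]\to[0,1]$ such that $\eta(a,\cdot)$ has no zero if $a\notin A$, and has a zero in every interval $(\frac1{k+1},\frac1k)$, $k\ge1$, if $a\in A$.*

**Proof.** If $A=\emptyset$, take $\eta\equiv1$. Otherwise let $h:\mathbb I\to A$ be continuous and onto, and put

$$
G\triangleq\{(a,s)\in Y\times\mathbb I:\ a=h(1/s-\lfloor1/s\rfloor)\}.
$$

The map $s\mapsto1/s-\lfloor1/s\rfloor$ is continuous on $\mathbb I$ and sends each set $\mathbb I\cap(\frac1{k+1},\frac1k)$ onto $\mathbb I$. It is therefore enough to find $\eta$ with zero set $G$.

As $G$ is closed in $Y\times\mathbb I$, its complement in $Y\times[0,1]$ is a union of closed sets $M_1,M_2,\dots$. Take $\eta=\sum_j2^{-j}\mathbf 1_{M_j}$, a uniformly convergent sum of upper semicontinuous functions. □

## 3 Measuring hierarchy: a transfinite rank

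We first describe what games can express. Consider the following variant of (3), with one more scalar variable per player, a continuous function $\psi$, and outcome $(x,y)$:

$$
\begin{array}{llcll}
\underset{x,y,s}{\text{minimize}}&0&\quad&\underset{w,u}{\text{minimize}}&f(t,x,w)-u\\
\text{s.t.}&(x,y,s)\in X\times U\times[0,1]&&\text{s.t.}&(w,u)\in U\times[0,1]\\
&g(t,x,y)\le0&&&g(t,x,w)\le0\\
&f(t,x,y)\le f(t,x,w)-u&&&\psi(t,x,y,s,u)\le0.
\end{array}\tag{4}
$$

This game has compact strategy sets and jointly continuous data, so it is admissible.

**Proposition 3.1.**

*(i) The outcome set of an admissible game is analytic.*

*(ii) Every analytic set $R\subseteq\mathbf W$ is the outcome set of a game of the form (4).*

**Proof.** (i) Consider the triples $(t,z,\tilde z^\nu)$ such that $\tilde z^\nu\in Z_\nu(t,z^{-\nu})$ and $J_\nu(t,\tilde z^\nu,z^{-\nu})<J_\nu(t,z)$. By (A1) and (A2), they form a Borel set with σ-compact sections over $(t,z)$. By (F2), the set of $(t,z)$ at which player $\nu$ has a profitable deviation is Borel.

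Feasibility is a Borel condition and there are countably many players. So the equilibrium pairs $(t,z)$ form a Borel set, and the outcome set is its image under a Borel map.

(ii) Apply Lemma 2.1 to $R\subseteq\Theta\times X\times U$. Let $\psi$ be the distance, in a compatible metric, from the nonempty closed set $\{(t,p,s,u):0\le u\le\eta(t,p,s)\}$.

The follower's solutions are the pairs $(w,u)$ with $w\in S_t(x)$ and $u=\eta(t,p,s)$. Against such a pair, $(p,s)$ is feasible, and hence optimal, for the leader if and only if

$$
p\in T_t\quad\text{and}\quad\gamma(t,p)+\eta(t,p,s)\le0.
$$

Both terms are nonnegative. Thus $p$ is an outcome at $t$ exactly when $p\in W_t$ and $\eta(t,p,\cdot)$ has a zero, that is, when $(t,p)\in R$. □

We now define the rank. Put $T^0_t\triangleq T_t$,

$$
T_t^{\alpha+1}\triangleq\{\lim_kp_k:\ p_k\in T_t^\alpha,\ \gamma(t,p_k)\to0\},
$$

and $T_t^\lambda\triangleq\bigcap_{\alpha<\lambda}T_t^\alpha$ for limit ordinals $\lambda$. So $T^1_t$ is the limit, as $\varepsilon\downarrow0$, of the feasible sets obtained with an ε-optimal follower. It may contain spurious points, and each later step repeats the relaxation inside what is left.

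The *rank* $\rho(t)$ is the least ordinal $\alpha$ such that

$$
\min_{T_t^\alpha}F(t,\cdot)=v(t).
$$

To study it, define for compact $C\subseteq\mathbf T$

$$
D(C)\triangleq\bigcap_k\overline{C\cap O_k}.
$$

The map $D$ is monotone and $D(C)\subseteq C$. For $C_t\triangleq\{t\}\times T_t$ we have $D^\alpha(C_t)=\{t\}\times T^\alpha_t$.

**Lemma 3.2.** *Let $C,C'\subseteq\mathbf T$ be compact.*

*(i) $D^\alpha(C)\supseteq\overline{C\cap\mathbf W}$ for all $\alpha$, with equality for some countable $\alpha$. In particular, $\rho(t)$ is well defined and countable.*

*(ii) If $V$ is open in $\mathbf T$ and $C\cap V\subseteq C'$, then $D^\alpha(C)\cap V\subseteq D^\alpha(C')$ for all $\alpha$.*

*(iii) For countable $\alpha$, the maps $D^\alpha$ and $t\mapsto D^\alpha(C_t)$ are Borel.*

**Proof.** (i) The iterates are closed, and no point of $\mathbf W$ is ever removed. A decreasing transfinite sequence of closed sets in a second countable space is constant from some countable stage on. Let $C^\infty$ be its final value. Since $D(C^\infty)=C^\infty$, each $C^\infty\cap O_k$ is open and dense in $C^\infty$. By Baire's theorem, $C^\infty\cap\mathbf W=C\cap\mathbf W$ is dense in $C^\infty$.

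(ii) We use induction, the initial and limit steps being immediate. For every $k$, a point of $D^{\alpha+1}(C)\cap V$ is a limit of points of $D^\alpha(C)\cap O_k\cap V\subseteq D^\alpha(C')\cap O_k$. Hence it lies in $D^{\alpha+1}(C')$.

(iii) The set $\overline{C\cap O_k}$ meets an open set $V$ if and only if $C$ meets $O_k\cap V$. So $C\mapsto\overline{C\cap O_k}$ is Borel. A decreasing sequence of compact sets converges to its intersection, and pointwise limits of Borel maps are Borel. Hence $D$ is Borel. The same follows for $D^\alpha$ by induction, using cofinal sequences at limit ordinals.

Finally, for closed $M\subseteq\mathbf T$, the set $\{t:C_t\cap M\ne\emptyset\}$ is closed, because $X\times U$ is compact. Open sets are countable unions of closed sets, so $t\mapsto C_t$ is Borel. □

The next lemma contains the main argument for both global and local solutions.

**Lemma 3.3.** *Fix one of the three functions $d$, and $r>0$.*

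*(i) For countable $\alpha$, the pairs $(t,p)\in\mathbf W$ such that $p$ is $(d,r)$-optimal over $T^\alpha_t$ form a Borel set.*

*(ii) Let $R\subseteq\mathbf W$ be analytic, and let $p$ be $(d,2r)$-optimal over $W_t$ for all $(t,p)\in R$. Then there is a countable $\alpha$ such that $p$ is $(d,r)$-optimal over $T^\alpha_t$ for all $(t,p)\in R$.*

**Proof.** (i) Membership is a closed relation in $\mathbf T\times\mathcal K(\mathbf T)$. By Lemma 3.2 (iii), the set

$$
\{(t,p,p'):\ p'\in T^\alpha_t,\ d(p,p')<r,\ F(t,p')<F(t,p)\}
$$

is therefore Borel. Its sections over $(t,p)$ are relatively open subsets of compact sets, hence σ-compact. By (F2) its projection is Borel. The set in the statement is $\mathbf W$ minus this projection.

(ii) Define

$$
C(t,p,c)\triangleq\{t\}\times\{p'\in T_t:\ d(p,p')\le r,\ F(t,p')\le c\}.
$$

This compact set is a Borel function of $(t,p,c)$, by the argument used for $C_t$. Hence

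$$
\mathcal A\triangleq\{C(t,p,c):\ (t,p)\in R,\ c<F(t,p)\}
$$

is analytic in $\mathcal K(\mathbf T)$. By assumption no member of $\mathcal A$ meets $\mathbf W$, so each has an empty iterate by Lemma 3.2 (i). By (F4), there is a countable $\alpha$ with $D^\alpha(C)=\emptyset$ for all $C\in\mathcal A$.

Suppose that $(t,p)\in R$ and that $p'\in T^\alpha_t$ satisfies $d(p,p')<r$ and $F(t,p')<F(t,p)$. Choose $c$ strictly between these two values, and let

$$
V\triangleq\{(t'',p'')\in\mathbf T:\ d(p,p'')<r,\ F(t'',p'')<c\}.
$$

Then $V$ is open and $C_t\cap V\subseteq C(t,p,c)$. Lemma 3.2 (ii) gives

$$
(t,p')\in D^\alpha(C_t)\cap V\subseteq D^\alpha(C(t,p,c))=\emptyset,
$$

a contradiction. □

### 3.1 Global solutions

**Theorem 3.4.** *Consider any family of SBPs as in Section 2.*

*(i) For every bridge there is a countable ordinal $\alpha$ such that $\rho(t)\le\alpha$ on its span.*

*(ii) For every countable ordinal $\alpha$ there is a bridge of the form (4) whose span is*

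$$
\{t:\ \mathrm{SBP}(t)\text{ is solvable and }\rho(t)\le\alpha\}.
$$

*At each such $t$, its outcomes are exactly the global solutions.*

*Thus an arbitrary subset of $\Theta$ lies in the span of some bridge if and only if its problems are solvable and their ranks are bounded by a countable ordinal.*

**Proof.** (i) The outcome set $R$ is analytic by Proposition 3.1 (i). Lemma 3.3 (ii), with $d=0$, gives a countable $\alpha$ such that $\min_{T^\alpha_t}F(t,\cdot)=F(t,p)=v(t)$ for all $(t,p)\in R$.

(ii) Let $R$ consist of the pairs $(t,p)\in\mathbf W$ such that $p$ minimizes $F(t,\cdot)$ over $T_t^\alpha$. Since $W_t\subseteq T^\alpha_t$, this means that $p$ is a global solution and $\rho(t)\le\alpha$. The set $R$ is Borel by Lemma 3.3 (i), and Proposition 3.1 (ii) applies. □

**Corollary 3.5.** *If all problems of a family are solvable, the following are equivalent: (a) some bridge spans $\Theta$; (b) $\rho$ is bounded by a countable ordinal; (c) $v$ is Borel.*

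**Proof.** Theorem 3.4 shows that (a) and (b) are equivalent. If $\rho\le\alpha$, then $v(t)<c$ if and only if $D^\alpha(C_t)$ meets the open set $\{F<c\}$. So (b) implies (c), by Lemma 3.2 (iii). Under (c), the set $\{(t,p)\in\mathbf W:F(t,p)=v(t)\}$ is Borel, and Proposition 3.1 (ii) gives (a). □

We now locate some familiar classes on this scale. When dealing with a single problem we drop $t$, and we denote by $X_0$ the projection of $T$ on $X$.

**Proposition 3.6.**

*(i) If some point of $W$ minimizes $F$ over $T$, then $\rho=0$.*

*(ii) If $\varphi$ is continuous on $X_0$, then $\rho\le1$. This holds in each of the following cases:*

- *the follower's feasible set, or solution set, is the same for all $x\in X_0$;*
- *$U$ and the components of $g(x,\cdot)$ are convex, and Slater's condition holds at every $x\in X_0$;*
- *$T$ is convex and $n_1=1$.*

*(iii) Let $U$, the follower's feasible sets and the functions $f(x,\cdot)$ be convex. If $n_2=1$, or if all $f(x,\cdot)$ are strictly convex, then $\rho\le1$.*

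*(iv) If $T$ and $f$ are semialgebraic, then $\rho\le n_1+1$.*

**Proof.** (i) This is immediate from the definition.

(ii) If $\varphi$ is continuous, so is $\gamma$, and $T^1=W$. Recall that $\varphi$ is always lower semicontinuous. Given $x_k\to x$ in $X_0$ and $w\in S(x)$, it therefore suffices to find $w_k\to w$ with $(x_k,w_k)\in T$ for large $k$.

In the first case, take $w_k=w$. In the second, take $w_k$ on the segment from $w$ to a Slater point at $x$; every point of this segment other than $w$ is feasible for all large $k$. In the third, fix a point of $T$ over each endpoint of the interval $X_0$, and take $(x_k,w_k)$ on one of the two segments from $(x,w)$ to these points.

(iii) We show that $T^1=\overline W$. Let $(x_k,y_k)\to(x,y)$ in $T$ with $\gamma(x_k,y_k)\to0$, and suppose that $(x,y)\notin\overline W$. Choose $w_k\in S(x_k)$. Along a subsequence $w_k\to w$, and $w\ne y$ because $(x,w)\in\overline W$.

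On the segment $[w_k,y_k]$, the values of $f(x_k,\cdot)$ lie between $\varphi(x_k)$ and $f(x_k,y_k)$. Hence $f(x,\cdot)$ is constant on $[w,y]$, which rules out strict convexity. If $n_2=1$, a convex function that is constant on a nondegenerate interval is minimal there. Then $y\in S(x)$, again a contradiction.

(iv) For finite $j$, let $N_j$ be the projection of $T^j\setminus\overline W$ on $X$. These sets and $\varphi$ are semialgebraic by the Tarski–Seidenberg theorem. A point $(x,y)\in T^{j+1}\setminus\overline W$ has positive gap, and is a limit of points of $T^j\setminus\overline W$ whose gaps tend to zero. So $\varphi|_{N_j}$ is discontinuous at every point of $N_{j+1}$.

If $N_j\neq\emptyset$, partition it into finitely many nonempty semialgebraic sets $P$ on each of which $\varphi$ is continuous. All discontinuities of $\varphi|_{N_j}$ lie in the sets $\overline P\setminus P$, and $\dim(\overline P\setminus P)<\dim P$ [5, Chapter 2]. Thus $\dim N_{j+1}<\dim N_j$, and $N_{n_1+1}=\emptyset$. □

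In particular, problems with an "easy" solution in the sense of [13, Proposition 3.4] have rank zero. Compact Stackelberg games and pure hierarchical problems have rank at most one. The scale continues far beyond these classes.

**Example 3.7.** Let $E=\{s_1,s_2,\dots\}\subseteq[0,1]$ be nonempty, compact and at most countable, listed without repetition. Let $E^{(\alpha)}$ be its derived sets, obtained by repeatedly deleting isolated points. Take $X=[0,2]$, $U=[0,2]^2$, $F=y_1$, $f=-y_2$, and let $g$ be the distance from the compact set

$$
T=\{p^*\}\cup\bigcup_j\{(s_j,y):\ 0\le y_1\le1,\ 0\le y_2\le y_1/j\},\qquad p^*\triangleq\big(2,(\tfrac12,2)\big).
$$

The feasible set $W$ consists of $p^*$ and the points $(s_j,(1,1/j))$. So $p^*$ is the unique global solution, and $v=\frac12$. We claim that

$$
E^{(\alpha)}\times\{(0,0)\}\ \subseteq\ T^\alpha\ \subseteq\ \overline W\cup(E^{(\alpha)}\times U).
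$$

This is clear for $\alpha=0$ and passes to limit ordinals. Assume that it holds for $\alpha$.

A point of $E^{(\alpha+1)}$ is a limit of distinct points $s_j\in E^{(\alpha)}$, and $\gamma(s_j,(0,0))=1/j\to0$. This gives the first inclusion for $\alpha+1$.

A point $(s,y)\in T^{\alpha+1}\setminus\overline W$ is a limit of points over $E^{(\alpha)}$ whose gaps tend to zero. Only finitely many of them lie over $s$, since $\gamma(s,\cdot)$ is continuous and positive at $y$. So $s\in E^{(\alpha+1)}$, which gives the second inclusion.

Consequently, $\rho$ is the least $\alpha$ with $E^{(\alpha)}=\emptyset$. If $E$ is homeomorphic to the ordinal space $\omega^\beta+1$, with $\beta$ countable, then $\rho=\beta+1$.

By Theorem 3.4, every bridge for the universal family on these boxes can be replaced by one with a strictly larger span. Moreover, no countable collection of bridges covers all its solvable problems. □

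**Remark 3.8.** The test in [13, Theorem 3.1 (ii)] asks of an equilibrium $(x^*,y^*,w^*)$ of (3) that $g(x,w^*)\le0$ whenever $(x,y)\in W$ and $F(x,y)\le F(x^*,y^*)$. It refers to the unknown set $W$, and one would like to avoid this.

In Example 3.7, $p^*$ is the only point of $T$ with $y_2\ge2$, and the only point of $W$ with $F\le\frac12$. So $p^*$ and $w^*=(\frac12,2)$ form an equilibrium of (3) that passes the test, whatever the rank. It follows that no Borel test on data and equilibria can accept all the equilibria that this test accepts, and accept only global solutions. Adding such a test to (3) would contradict Theorem 3.4 (i).

### 3.2 Local and strong local solutions

Weakening the solution concept leads to the same hierarchy.

**Theorem 3.9.** *The following statements hold as written, and also with "strong local" in place of "local".*

*(i) If all outcomes of an admissible game are local solutions, then there is a countable $\alpha$ such that, for all $t$, every outcome at $t$ is a local minimizer over $T^\alpha_t$.*

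*(ii) For every countable $\alpha$, there is a game of the form (4) whose outcomes at $t$ are exactly the points of $W_t$ that are local minimizers over $T_t^\alpha$. All of them are local solutions.*

**Proof.** Let $d$ correspond to the chosen concept.

(i) Let $R$ be the outcome set. Let $A_j$ consist of the pairs $(t,p)\in R$ such that $p$ is not $(d,2/j)$-optimal over $W_t$. Each $A_j$ is the intersection of $R$ with a projection of a Borel set, so it is analytic. By assumption, $\bigcap_jA_j=\emptyset$.

Take Borel sets $B_j$ as in (F3). The analytic sets $R\setminus B_j$ cover $R$. Lemma 3.3 (ii) applies to $R\setminus B_j$ with $r=1/j$ and gives a countable ordinal $\alpha_j$. Since the sets $T^\alpha_t$ decrease with $\alpha$, the countable ordinal $\sup_j\alpha_j$ has the required property.

(ii) The pairs in question form the union, over $r=1/j$, of the Borel sets in Lemma 3.3 (i). Apply Proposition 3.1 (ii), and recall that $W_t\subseteq T^\alpha_t$. □

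We now show that the obstruction occurs within a single smooth convex family. The construction uses the classical fact that a concave function can behave irregularly along a curved part of the boundary of its domain [9].

**Theorem 3.10.** *Let $A\subseteq[0,1]$ be analytic, $X=[0,1]\times[0,2]$ and $U=[0,3]^2$. There is a convex function $g\in C^\infty(\mathbb R^5)$ such that the problems*

$$
\begin{array}{ll}
\underset{x,y}{\text{minimize}}&y_1\\
\text{s.t.}&x\in X,\quad y\in\underset{w\in U}{\operatorname{argmin}}\{-w_2:\ g(t,x,w)\le0\},
\end{array}\qquad t\in[0,1],\tag{5}
$$

*are all solvable, and the point $p_t\triangleq\big((0,t^2),(1+t^2,0)\big)$ is feasible for every $t$. Moreover:*

*(i) if $t\notin A$, then $v(t)=1+t^2$, the follower never has more than one solution, and $p_t$ is the unique global and the unique local solution;*

*(ii) if $t\in A$, then $v(t)=0$ and $p_t$ is not a local solution.*

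**Proof.** Let $\eta$ be given by Lemma 2.1. Put

$$
\delta(t,x)\triangleq x_2-t^2-x_1^2,\qquad Q\triangleq\{(t,x)\in[0,1]\times X:\ \delta(t,x)\ge0\}.
$$

The set $Q$ is compact and convex. Since $\eta$ is upper semicontinuous, the set

$$
H\triangleq\{(t,x,r):\ (t,x)\in Q,\ 0\le r\le\delta(t,x)+x_1\eta(t,x_1)\}
$$

is compact, and so is its convex hull. Therefore

$$
\theta(t,x)\triangleq\max\{r:\ (t,x,r)\in\operatorname{conv}H\}
$$

is concave and upper semicontinuous on $Q$, and $\delta+x_1\eta\le\theta\le3$.

By strict convexity of $t^2+x_1^2$, each point of $Q$ with $\delta=0$ is an extreme point of $Q$. A convex combination of points of $H$ that lies over such a point involves only points over it. Hence $\theta=x_1\eta$ wherever $\delta=0$, and

$$
\theta(t,x)=0\iff x_2=t^2+x_1^2\ \text{ and }\ x_1\eta(t,x_1)=0.\tag{6}
$$

Let $\ell(x)\triangleq\max\{0,\,1+x_2-6x_1\}$ and

$$
\Omega\triangleq\Big\{(t,x,y):\ (t,x)\in Q,\ \ \ell(x)\le y_1\le1+x_2,\ \ 0\le y_2\le\sqrt{y_1\theta(t,x)}\Big\}.
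$$

The function $(a,b)\mapsto\sqrt{ab}$ is continuous, concave and nondecreasing on $\mathbb R^2_+$. So $\Omega$ is a compact convex subset of $[0,1]\times X\times U$.

Every such set is the zero set of a nonnegative smooth convex function [2]. Explicitly, let $\kappa(r)=\int_0^r\exp(-1/u)\,du$ for $r>0$ and $\kappa(r)=0$ otherwise, and put

$$
g(\zeta)\triangleq\int_{\|e\|=1}\kappa\Big(e^{\mathsf T}\zeta-\max_{\zeta'\in\Omega}e^{\mathsf T}\zeta'\Big)\,de,\qquad\zeta\in\mathbb R^5.
$$

Like $\kappa$, this function is convex, nonnegative and $C^\infty$. It vanishes on $\Omega$, and it is positive elsewhere by strict separation.

The follower's problem is infeasible if $(t,x)\notin Q$. For $(t,x)\in Q$,

$$
S_t(x)=\begin{cases}\big\{\big(1+x_2,\ \sqrt{(1+x_2)\theta(t,x)}\big)\big\}&\text{if }\theta(t,x)>0,\\[3pt]
[\ell(x),1+x_2]\times\{0\}&\text{if }\theta(t,x)=0.\end{cases}\tag{7}
$$

At $x=(0,t^2)$ we have $\theta=0$ and $\ell(x)=1+t^2$. So $p_t\in W_t$, and the first formula in (7) is valid at this point too.

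(i) Let $t\notin A$. By (6), $\theta(t,\cdot)$ vanishes only at $(0,t^2)$. Hence the first formula in (7) holds whenever $(t,x)\in Q$, and $F=1+x_2$ on $W_t$. Since $x_2>t^2$ unless $x=(0,t^2)$, the point $p_t$ is the unique global solution.

Starting from any other feasible point, move $x$ along the segment towards $(0,t^2)$. A finite concave upper semicontinuous function is continuous on a closed segment. Thus the follower's solution moves continuously, while $F$ strictly decreases. So no other feasible point is a local solution.

(ii) Let $t\in A$. Choose zeros $s_k\in(\frac1{k+1},\frac1k)$ of $\eta(t,\cdot)$, and put

$$
x^k=(s_k,\ t^2+s_k^2),\qquad y^k=(\ell(x^k),0).
$$

By (6) and (7), these points are feasible. They converge to $p_t$, and

$$
y_1^k=\max\{0,\ 1+t^2+s_k^2-6s_k\}<1+t^2.
$$

So $p_t$ is not a local solution. Since $s_1>\frac12$, we have $y^1_1=0$. As $F\ge0$ on $T_t$, the point $(x^1,y^1)$ is a global solution. □

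**Corollary 3.11.** *In Theorem 3.10, let $A$ be analytic and not Borel. Consider an admissible game with either of the following properties:*

*(a) every outcome is a local solution of (5);*

*(b) every outcome $(x,y)$ at $t$, feasible or not, satisfies $|y_1-v(t)|<\frac12$.*

*Then the game has no equilibrium for uncountably many $t\notin A$.*

**Proof.** Let $R$ be the outcome set, and let $N$ be the set of $t\notin A$ at which an equilibrium exists. Under (a), $N=\{t:(t,p_t)\in R\}$. Under (b), $N$ is the projection on $[0,1]$ of $R\cap\{y_1>\frac12\}$. In both cases $N$ is analytic by Proposition 3.1 (i).

If $[0,1]\setminus A$ were the union of $N$ and a countable set, it would be analytic. Then $A$ would be Borel by (F1), a contradiction. □

Case (a) includes games that return only strong local or only global solutions. Note that the failure takes place on problems with a unique solution and a single-valued lower level.

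**Remark 3.12.** By Proposition 3.6 and Corollary 3.5, a family of solvable problems with jointly convex data is spanned by a bridge if $n_1=1$ or $n_2=1$. The same is true if all its members have strictly convex $f(x,\cdot)$, or satisfy Slater's condition on $X_0$, or are semialgebraic. So none of these features can be added to the family of Corollary 3.11.

**Remark 3.13.** The loss of measurability is due to optimistic tie-breaking. The pessimistic value

$$
\inf_{x:\,S_t(x)\neq\emptyset}\ \max_{y\in S_t(x)}F(t,x,y)
$$

is Borel for every family. Indeed, by compactness it is below $c$ exactly when there are rationals $c'<c$ and $r$, and a point $x$, such that some $(x,y)\in T_t$ has $f\le r$, while no $(x,y)\in T_t$ has both $f\le r$ and $F\ge c'$. For fixed $c'$ and $r$, these pairs $(t,x)$ form a difference of two closed subsets of $\Theta\times X$. Its projection is Borel by (F2).

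## 4 Applications in economics

We consider the market of [13, Section 4]. Firm $\nu=1,2$ chooses quantities $q^\nu$ in a nonempty compact convex set $X^\nu$ and has a continuous profit $\Pi_\nu(q^1,q^2)$. The firms share resources through the constraints

$$
a_1(q^1)+a_2(q^2)\le b,
$$

whose components are finite and convex and which can be satisfied on $X^1\times X^2$. In the vertical model, firm 1 leads and firm 2 maximizes its profit using what is left. We write this as an SBP with $F=-\Pi_1$ and $f=-\Pi_2$, and denote the optimal profit of firm 1 by $\Pi_1^{Vertical}$. In [13] the budget $b$ is a scalar. This restriction turns out to be decisive.

### 4.1 Firms sharing one resource

**Proposition 4.1.** *With one shared resource, the vertical model is solvable and has rank at most one. Hence every family of such markets, in the sense of Section 2, is spanned by a bridge of the form (4).*

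**Proof.** Let $q^1_k\to q^1$, with the follower's problem feasible at each $q_k^1$. Take $w\in S(q^1)$, and let $\bar w$ minimize $a_2$ over $X^2$. Then $\bar w$ is feasible at every $q^1_k$.

If $a_2(w)=a_2(\bar w)$, then $w$ is also feasible at every $q^1_k$. Otherwise, for each $\lambda\in(0,1]$, the point $(1-\lambda)w+\lambda\bar w$ satisfies the budget constraint strictly at $q^1$, so it is feasible for large $k$. In both cases, $\limsup_k\varphi(q^1_k)\le\varphi(q^1)$.

Thus $\varphi$ is continuous and $W$ is compact, which gives solvability. The rest follows from Proposition 3.6 (ii) and Theorem 3.4 (ii). □

### 4.2 Firms sharing two or more resources

**Proposition 4.2.** *There are families of markets indexed by $t\in[0,1]$, with linear profits, linear resource consumption and solvable vertical models, such that $\Pi_1^{Vertical}$ is not a Borel function of $t$ and no bridge spans $[0,1]$. This occurs*

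*(i) with two resources, when only $X^2$ depends on $t$;*

*(ii) with three resources, when only one component of $b$ depends on $t$.*

**Proof.** Take $\Omega$, $\theta$, $g$ and $v$ from Theorem 3.10, with $A$ not Borel. Firm 1 produces $q^1=(x_1,2-x_2)$, where $x\in[0,1]\times[0,2]$. Firm 2 produces

$$
q^2=(1-\xi_1,\ \xi_2,\ y_1,\ y_2,\ 1-\tau),\qquad(\tau,\xi,y)\in\Omega.
$$

All these quantities are nonnegative. The profits are $\Pi_1=-q^2_3$ and $\Pi_2=q^2_4$, so the third good is a by-product that harms firm 1. We impose the budgets

$$
q^1_1+q^2_1\le1,\qquad q^1_2+q^2_2\le2.
$$

For (i), we restrict the technology of firm 2 by $\tau=t$. For (ii), we add instead the budget $q^2_5\le1-t$. In both cases the technologies are compact and convex, and all constraints are jointly continuous in $t$ and the quantities.

Every feasible response satisfies $\xi_1\ge x_1$, $\xi_2\le x_2$ and $\tau\ge t$. Hence

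$$
x_2\ \ge\ \xi_2\ \ge\ \tau^2+\xi_1^2\ \ge\ t^2+x_1^2.
$$

There are three cases.

- If $x_2<t^2+x_1^2$, there is no feasible response.
- If $x_2=t^2+x_1^2$, then $(\tau,\xi)=(t,x)$ is forced, and the optimal choices of $y$ form the set $S_t(x)$ in (7).
- If $x_2>t^2+x_1^2$, the choice $(\tau,\xi)=(t,x)$ allows a positive profit, by (6). So every optimal response has $\theta(\tau,\xi)>0$, and (7) gives $y_1=1+\xi_2\ge1+t^2\ge v(t)$.

Thus $y_1\ge v(t)$ at all feasible points of the vertical model. The global solutions exhibited in Theorem 3.10 fall under the second case, so this bound is attained.

Therefore $\Pi_1^{Vertical}=-v(t)$, whose zero set is the non-Borel set $A$. Corollary 3.5 completes the proof. □

Both constructions rely on the boundary of the set of leader decisions that leave the follower a feasible response. They concern exact solutions of the lower level. For the different difficulties caused by approximate lower level feasibility, see [3].
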